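# Bayes-Optimal Pattern Classification in Tame Time-Varying Environments of Subexponential Growth

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study classification from a single sequence of independent labeled patterns whose distribution may change completely at every step. The distribution at time $n$ is the image of an unknown density under an unknown, almost everywhere nonsingular map $T_n$. The maps are tame: jointly in time and space they are definable in the real exponential field, for example by a finite formula made of real constants, arithmetic, exp, log, and case distinctions. Neither the formula nor its size is known. The results are as follows. 1) One rule approaches the time-varying Bayes risk in the mean whenever the values and inverse Jacobians of $T_n$ grow at most as $\exp(o(n))$. 2) A second rule does so with probability one whenever they grow at most as $\exp(o(n/\log n))$. Neither rule needs smoothness or moments of the density. 3) Both thresholds are exact: they are necessary and sufficient for two Gaussian classes moving along a tame trajectory of unknown amplitude. The rules establish what is learnable and are not proposed as practical algorithms.**

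***Index Terms*—Asymptotic optimality, concept drift, o-minimal structures, pattern classification, time-varying environment.**

## I. Introduction

For identically distributed data, nonparametric classifiers approach the Bayes risk without any assumption on the class densities [5]. Rutkowski [18] posed the corresponding problem for a time-varying environment. One labeled pattern is observed at each time, and the first $n$ observations are used to classify the pattern at time $n+k$. A rule is weakly or strongly asymptotically optimal if its excess over the Bayes risk *at that time* tends to zero in the mean or with probability one.

The principal example in [18] is the "movable argument" $f_m(x-n^\tau)$. For smooth densities, recursive Parzen networks were shown there to be weakly optimal when $\tau<1$ and strongly optimal when $\tau<1/7$. That paper also observed that, unlike the stationary theory, its results need assumptions on the densities. The recursive approach is developed further in [19].

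Other work on this problem follows three lines.

- The theory of drifting distributions gives sharp and adaptive bounds in terms of the distance between the present distribution and recent ones [1], [3], [15], [16]. These bounds tend to zero only if that distance does.
- Rapid change has been treated when its form is specified in advance, as a given class of concept sequences [2], a linear evolution [8], or a linear operator learned from batches of samples [11].
- Universal prediction handles very large classes of nonstationary sources, but generally controls errors averaged over time [14], [20]. In particular, Ryabko and Hutter [20] proved that subexponential domination of a source ensures prediction on average and does not ensure prediction at every step.

We ask how fast an environment can move, by a law of unknown form, if the Bayes risk is to be approached along the whole sequence of times. We consider labeled patterns

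$$(X_n,V_n)=T_n(\zeta_n), \tag{1}$$

where the $\zeta_n$ are independent and have densities, and $T$ is tame and almost everywhere nonsingular. The map $T_n$ may be nonlinear, discontinuous, and many-to-one, and it may change the labels. The density of $\zeta_n$ is either fixed and arbitrary, or drifts within a compact subset of $L_1$ at a small rate whose order is bounded in advance. Our contributions are the following.

1) We construct a rule that is weakly optimal in all such environments in which the values and inverse Jacobians of $T_n$ grow at most as $\exp(o(n))$.

2) We construct a rule that is strongly optimal when this growth is at most $\exp(o(n/\log n))$.

3) We prove that neither $o(n)$ nor $o(n/\log n)$ can be replaced by a positive multiple of $n$ or $n/\log n$, however small, even if only one real number is unknown.

4) We prove the continuation theorem on which the rules rest. Near a generic member of a tame family with subexponential growth, members that have been close in the recent past cannot suddenly separate.

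As an illustration, let one class move as $\theta_1n^{\theta_2}$, and let another move as $\theta_3\exp(n^{0.99})$ while contracting by the factor $n^{-\theta_4}$. Consecutive distributions may be mutually singular. The second rule is given neither these formulas, nor the constants, nor the class densities, and it is strongly optimal.

Section II defines tame motions. Section III contains the continuation theorems. Section IV constructs the rules, and Section V states their optimality and the converse. Section VI treats particular types of nonstationarity, and Section VII discusses limitations. The proofs are in the Appendix.

## II. Tame Functions and Motions

### A. Definable Sets

A subset of $R^q$ is *definable*, or tame, if it is described by a finite expression made of $+,\times,<,\exp$, real constants, logical connectives, and quantifiers over $R$. It is *0-definable* if the constants can be taken rational. A map is definable if its graph is. There are only countably many 0-definable sets. Derivatives, limits, and suprema of definable functions are definable.

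Wilkie [22] proved that this structure is o-minimal: every definable subset of $R$ is a finite union of points and intervals. We use the following standard consequences [7]. The sets and maps that they provide are 0-definable when the data are.

- **(F1)** A definable property of $t$ that holds for arbitrarily large $t$ holds for all large $t$. A definable real function of $t$ is eventually $C^1$ and monotone.
- **(F2)** Definable sets are Borel, and their boundaries have empty interior. A definable set with empty interior is Lebesgue null. It is a finite union of definable pieces, on each of which one coordinate is a definable function of the others. A definable map is $C^1$ outside a closed definable set with empty interior.
- **(F3)** In a definable family of sets, the number of connected components is bounded.
- **(F4)** A point can be chosen definably from each nonempty member of a definable family.
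- **(F5)** A definable family has finite Vapnik–Chervonenkis (VC) dimension [12].

The proofs remain valid if countably many further functions are admitted, provided that o-minimality is preserved.

### B. Motions

Let $\mathcal Z=R^p\times\{1,\dots,M\}$, with the product of Lebesgue and counting measure. We identify a density on $\mathcal Z$ with its distribution and write $\|P-Q\|=\sup_S|P(S)-Q(S)|$, which is half the $L_1$ distance. For vectors, $|\cdot|$ is the maximum norm.

A *box* is a bounded open box with rational vertices. A density is *simple* if it is a finite rational combination of indicators of sets $\text{box}\times\{m\}$. The simple densities form a countable dense set of densities.

A map $T:\mathcal Z\to\mathcal Z$ is *regular* at $z$ if, near $z$, its label is constant and its pattern part $T^x$ is $C^1$ with nonzero Jacobian.

*Definition 1:* A *motion* is a definable map $(t,z)\mapsto T_t(z)$ from $R\times\mathcal Z$ to $\mathcal Z$ such that every $T_t$ is regular almost everywhere. A *family* is a 0-definable map $(b,t,z)\mapsto T_{b,t}(z)$ that is a motion for every $b\in R^d$.

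The distortion of a motion is

$$\Lambda_t(z)=1+|T_t^x(z)|+|\det DT_t^x(z)|^{-1}, \tag{2}$$

with $\Lambda_t=\infty$ at irregular points. To treat both kinds of convergence together, we put

$$\ell(t)=1\quad\text{(weak case)},\qquad \ell(t)=\log t\quad\text{(strong case)}.$$

The growth condition is

$$\log\Lambda_t(z)=o\big(t/\ell(t)\big)\quad\text{as }t\to\infty,\ \text{for almost every }z. \tag{3}$$

No uniformity in $z$ is required. The image of a density $g$ under $T_t$ is denoted by $T_tg$. Its density is

$$(T_tg)(y)=\sum_{z\text{ regular},\ T_t(z)=y}\frac{g(z)}{|\det DT_t^x(z)|}. \tag{4}$$

Regular preimages are isolated, so the number of terms is bounded by (F3), uniformly over a family. We will often use the inequality $\|T_tg-T_tg'\|\le\|g-g'\|$.

## III. Preliminaries to Prediction in Tame Environments

A point $a\in R^d$ is *generic* if it lies in no 0-definable set with empty interior. A function is *almost 0-definable* if it is a uniform limit of 0-definable functions. The first lemma collects elementary facts about generic points. Its part i) is the reason why our results hold for every motion, with no exceptional values of the constants.

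*Lemma 1:*

i) Every definable map has the form $F(a,\cdot)$ with $F$ 0-definable and $a$ generic. Every motion has the form $T_{a,t}$ with $T$ a family and $a$ generic.

ii) Let $a$ be generic. A 0-definable set that contains $(a,t)$ for arbitrarily large $t$ contains $U\times(t_0,\infty)$ for some box $U\ni a$ and some $t_0$. Every bounded almost 0-definable function has a limit as $(b,t)\to(a,\infty)$.

iii) If $a$ is generic, $F$ is 0-definable, and $F(a,t)\to0$, then $F(b,t)-F(a,t)=o(|b-a|)$ as $(b,t)\to(a,\infty)$.

iv) A definable function of $t$ that tends to zero is eventually bounded in absolute value by a positive 0-definable function that tends to zero.

Integrals of definable functions need not be definable. The next lemma is a substitute, based on the approximation of volumes by definable functions [9], [10].

*Lemma 2:* Let $g,g'$ be densities, let $A_y\subset\mathcal Z$ be a 0-definable family of sets, and let $T,T'$ be families. Then

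$$y\mapsto\int_{A_y}g\qquad\text{and}\qquad(b,b',t)\mapsto\|T_{b,t}g-T'_{b',t}g'\|$$

are almost 0-definable.

A *horizon* is a 0-definable function $w$ such that $w(t)/\ell(t)\to\infty$ and $w(t)\le\sqrt t$ for large $t$. In the next two statements, $T$ is a family, $a$ is generic, the motion $T_{a,t}$ satisfies (3), $g$ is any density, and

$$\rho_t(b,b')=\|T_{b,t}g-T_{b',t}g\|. \tag{5}$$

*Lemma 3:* For every $\eta>0$ there are a positive definable function $H$ and a horizon $w$ such that $w(t)H(t)/t\to0$ and, for large $t$,

$$|b-a|\le e^{-H(t)}\quad\Longrightarrow\quad\rho_t(a,b)\le\eta.$$

*Theorem 1 (Continuation):* For every $\varepsilon>0$ and every rational $\alpha\in(0,1)$ there are $\delta>0$, an integer $K\ge2$, a horizon $w$, a box $U\ni a$, and $t_0$ with the following property. If $t>t_0$, $1\le r\le w(t)$, $b\in U$, and $|b'-b|\le t^{-\alpha}$, then

$$\sup_{t-Kr\le s\le t-r}\rho_s(b,b')\le\delta\quad\Longrightarrow\quad\rho_t(b,b')\le\varepsilon. \tag{6}$$

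Theorem 1 plays the role that the Remez inequality plays in polynomial extrapolation. Inequalities of Remez type in polynomially bounded o-minimal structures appear in [4]. Here the parameters act nonlinearly on an arbitrary density, and the growth may exceed every polynomial. The restriction $|b'-b|\le t^{-\alpha}$ does not by itself make $\rho_t$ small, as translation by $bt^2$ shows.

*Definition 2:* A *model* is a quadruple $e=(T,g,U,\delta)$ consisting of a family, a simple density, a box of parameters, and a positive rational number. We write $P^e_{b,t}=T_{b,t}g$. The model is *$\varepsilon$-stable* if $\delta\le\varepsilon$ and the property in Theorem 1 holds, with $\alpha=1/2$, for some $K$, $w$, and $t_0$.

There are countably many models. Stability compares the members of a model only with each other. The next theorem shows that a stable model can also be trusted when the true motion lies outside it.

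*Theorem 2:* Let $e=(T,g,U,\delta)$ be $\varepsilon$-stable with horizon $w$. Let $Q_s=T'_sg'$, where $T'$ is any motion and $g'$ is any density. There are $J_0$ and $t_1$ with the following property. Suppose that $t>t_1$, $W\ge1$, $(J_0+1)W\le w(t)$, and $b\in U$. If each of the intervals

$$\big(t-(j+1)W,\ t-jW\big],\qquad j=1,\dots,J_0,$$

contains a point $s$ with $\|P^e_{b,s}-Q_s\|\le\delta/8$, then $\|P^e_{b,t}-Q_t\|\le2\varepsilon$.

## IV. Problem Description and Classification Rules

Let $Z_n=(X_n,V_n)$, $n\ge1$, be independent, with distributions

$$\mu_n=T_ng_n, \tag{7}$$

where $T$ is a motion and the $g_n$ are densities. Thus $\mu_n(x,m)=p_{mn}f_{mn}(x)$ is the product of the prior probability and the density of class $m$ at time $n$. Fix a sequence $\Delta_n\ge0$ with $\ell(n)\Delta_n\to0$, and assume that

$$\{g_n\}\text{ is relatively compact in }L_1,\qquad\|g_{n+1}-g_n\|=O(\Delta_n). \tag{8}$$

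Condition (8) is automatic if $g_n$ does not depend on $n$. The rule below depends only on $\ell$ and $(\Delta_n)$.

Fix $k\ge1$. A rule produces from $Z_1,\dots,Z_n$ a classifier $\widehat\varphi_n$. Let $L_{n+k}(\widehat\varphi_n)$ be its conditional probability of error on $Z_{n+k}$, and let $L^*_{n+k}$ be the Bayes risk of $\mu_{n+k}$.

*Definition 3* [18]: The rule is *weakly asymptotically optimal* if $EL_{n+k}(\widehat\varphi_n)-L^*_{n+k}\to0$. It is *strongly asymptotically optimal* if $L_{n+k}(\widehat\varphi_n)-L^*_{n+k}\to0$ with probability one.

### A. Blocks and Test Sets

Let $t=n+k$. Choose integers $J=J_t\to\infty$ so slowly that $W=W_t=\lceil J^2\ell(t)\rceil$ satisfies

$$(J+1)W\le w(t)\ \text{ eventually, for every horizon }w,\qquad JW\max_{t/2\le i\le t}\Delta_i\to0. \tag{9}$$

This is possible because there are countably many horizons. For $j=1,\dots,J$, let $B_j$ be the set of the $W$ integers in $(t-(j+1)W,\,t-jW]$. For large $n$ these blocks lie in $[t/2,n]$. For the remaining $n$ the rule is arbitrary.

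Enumerate all 0-definable sets $A\subset R^q\times R\times\mathcal Z$, $q\ge1$. Each gives a countable class $\{A_y:y\text{ rational}\}$ of subsets of $R\times\mathcal Z$. Let $\mathcal S_t$ be the union of those among the first $J$ classes whose VC dimension is at most $J$. By (F5), each class is eventually included.

Write $S_i=\{z:(i,z)\in S\}$. The discrepancy between the data and a sequence of distributions $P=(P_i)$ is

$$\Gamma_t(P)=\max_{j\le J}\ \sup_{S\in\mathcal S_t}\left|\frac1W\sum_{i\in B_j}\big(1\{Z_i\in S_i\}-P_i(S_i)\big)\right|. \tag{10}$$

This is a time-dependent form of the minimum distance criterion of Yatracos [23], [6].

### B. Selection of a Model

For each integer $q\ge1$, fix an enumeration of the $2^{-q}$-stable models. Take the first model $e$ for which some rational $b\in U_e$ satisfies

$$\Gamma_t\big((P^e_{b,i})_i\big)\le\delta_e/40. \tag{11}$$

Take the first such $b$ in a fixed enumeration and put $\widehat\mu_t^{(q)}=P^e_{b,t}$. If no model passes, use a fixed default density.

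We combine these estimates by Lepski's method [13]. Let $\widehat\mu_t=\widehat\mu_t^{(q)}$, where $q\le t$ is the largest integer such that

$$\|\widehat\mu_t^{(q)}-\widehat\mu_t^{(q')}\|\le6\cdot2^{-q'}\quad\text{for all }q'\le q. \tag{12}$$

The classification rule is

$$\widehat\varphi_n(x)=\arg\max_m\widehat\mu_{n+k}(x,m), \tag{13}$$

with ties resolved in favor of the smallest label. All suprema in (10) and all selections range over countable sets, so the rule is Borel measurable.

## V. Asymptotic Optimality and Its Limits

*Theorem 3:* Assume (7), (3), and (8).

A. If $\ell(t)=1$, then $E\|\widehat\mu_t-\mu_t\|\to0$, and rule (13) is weakly asymptotically optimal.

B. If $\ell(t)=\log t$, then $\|\widehat\mu_t-\mu_t\|\to0$ with probability one, and rule (13) is strongly asymptotically optimal.

For the converse, let $c$ be a known positive definable function. Consider two equiprobable classes, labeled $V_n=\pm1$, with

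$$X_n=\theta c(n)+V_n+\xi_n. \tag{14}$$

Here the $\xi_n$ are standard normal and independent of the labels, and only $\theta\in R$ is unknown.

*Theorem 4:*

A. Some rule is weakly asymptotically optimal in (14) for all $\theta$ if and only if $\log^+c(t)=o(t)$. Otherwise every rule fails on a set of $\theta$ of positive Lebesgue measure.

B. Some rule is strongly asymptotically optimal in (14) for all $\theta$ if and only if $\log^+c(t)=o(t/\log t)$. Otherwise every rule fails for almost every $\theta$.

*Remark 1:* Taking $c(t)=\exp(\lambda t/\ell(t))$ for large $t$ shows that (3) cannot be relaxed to $\log\Lambda_t\le(\lambda+o(1))t/\ell(t)$ for any $\lambda>0$. Dividing (14) by $c(n)$ gives the equivalent problem $X_n=\theta+(V_n+\xi_n)/c(n)$, in which the classes contract instead of escaping. Hence the threshold is exact for the Jacobian term of (2) as well.

*Remark 2:* Smoothness and monotonicity cannot replace tameness. In (14), replace $\theta c(t)$ by $e^{\sqrt t}+\sum_n\beta_n\chi(t-n)$, where $\beta_n\in\{0,1\}$ and $\chi$ is smooth, supported in $(-1/2,1/2)$, and equal to 1 at zero. This trajectory satisfies both growth conditions, and each of its derivatives is eventually positive. If the $\beta_n$ are independent fair bits, inequality (21) below bounds the mean excess risk away from zero. Hence every rule fails for some sequence of bits.

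## VI. Particular Types of Nonstationarity

### A. Movable Argument and Affine Motions

*Corollary 1:* Let the patterns of class $m$ at time $n$ be distributed as $A_m(n)\xi+c_m(n)$. Here $\xi$ has an arbitrary density $f_m$ on $R^p$, and the vector $c_m(t)$ and the invertible matrix $A_m(t)$ are definable. Suppose that $|p_{m,n+1}-p_{mn}|=O(\Delta_n)$ and

$$\log\big(1+|c_m(t)|+|A_m(t)|+|\det A_m(t)|^{-1}\big)=o\big(t/\ell(t)\big).$$

Then rule (13) is weakly asymptotically optimal for $\ell=1$ and strongly asymptotically optimal for $\ell=\log$.

The movable argument is the case $A_m=I$. Table I compares the resulting conditions with those of [18].

**TABLE I. Sufficient Conditions for Class Densities $f_m(x-c(n))$**

| Method | Densities | Trajectory | Weak optimality | Strong optimality |
|---|---|---|---|---|
| Hermite network [18] | smooth | $n^\tau$ | $0<\tau<1/11$ | not established |
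| Parzen network [18] | smooth | $n^\tau$ | $0<\tau<1$ | $0<\tau<1/7$ |
| Rule (13) | arbitrary | $n^\tau$ | every $\tau$ | every $\tau$ |
| Rule (13) | arbitrary | definable | $\log^+\lvert c(n)\rvert=o(n)$ | $\log^+\lvert c(n)\rvert=o(n/\log n)$ |

### B. Nonlinear Deformations

For a large class of motions the growth condition holds automatically.

*Corollary 2:* Assume (7) and (8) with $\ell=\log$. If the motion is definable from $+,\times,<$, real constants, and powers $u\mapsto u^\tau$ with fixed real exponents, then rule (13) is strongly asymptotically optimal.

For example, each class may be deformed by a ReLU network of unknown architecture whose weights are unknown finite sums $\sum_i\theta_it^{\tau_i}$, provided that its Jacobian is nonzero almost everywhere at each time. The labels may also be permuted on moving regions described by such networks.

## VII. Summary and Discussion

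A single realization suffices to follow the Bayes rule through tame changes of unknown form, with no regularity assumptions on the class densities. The limit is set by the growth rate of the motion. It is $\exp(o(n))$ for weak optimality and $\exp(o(n/\log n))$ for strong optimality.

The results have the following limitations.

- The rules enumerate stable models. We do not claim that they are computable, and we give no rate of convergence.
- The weak and strong cases use different choices of $\ell$, and hence different rules.
- Condition (3) is exact as a growth threshold and is necessary for the families of Theorem 4. We do not claim that it is necessary for every family.
- Any change that is not tame must satisfy (8). An irregular trajectory that wanders slowly to infinity can therefore be covered by [18] and not by Theorem 3.

It would be useful to attain the same thresholds by an efficient network, at least for affine motions.

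## Appendix

### Proof of Lemma 1

i) Write the map as $F(a,\cdot)$, with $F$ 0-definable and with as few real constants $a_1,\dots,a_d$ as possible. If $a$ were not generic, (F2) would express one constant as a 0-definable function of the others, contrary to minimality. If $d=0$, add a dummy generic coordinate; almost every real number is generic. For a motion, replace $F(b,t,\cdot)$ by the identity whenever it is not an almost everywhere regular map of $\mathcal Z$ into itself. By (F2) this is a 0-definable condition on $(b,t)$.

ii) Let $A$ be the set, and put $\sigma(b)=\inf\{t\ge0:\{b\}\times(t,\infty)\subset A\}$ wherever this is finite. The function $\sigma$ is 0-definable, and its domain contains $a$ by (F1). By genericity and (F2), it is defined and continuous near $a$, and hence bounded on a box containing $a$.

If $F$ is bounded and 0-definable, then $F(a,t)$ has a limit $L$ by (F1). Applying the first assertion to $\{q<F<q'\}$, with rationals $q<L<q'$, gives the joint limit. The existence of this limit is preserved under uniform approximation.

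iii) The set of $(b,t)$ for which $F(\cdot,t)$ is not $C^1$ near $b$ contains no product $U\times(t_0,\infty)$, by (F2). By ii), its complement contains such a product with $a\in U$. Also, the 0-definable set $\{b:F(b,t)\to0\}$ contains $a$, and hence a neighborhood of $a$.

Suppose that $\pm\partial_jF(a,t)>q$ for arbitrarily large $t$, with a fixed sign and a rational $q>0$. By ii), $|F(a+ue_j,t)-F(a,t)|\ge qu$ for a small fixed $u>0$ and all large $t$, where $e_j$ is the $j$th unit vector. This is impossible, since both terms tend to zero. Thus $\nabla_bF(a,t)\to0$. By ii), $\nabla_bF(b,t)\to0$ as $(b,t)\to(a,\infty)$, and the mean value theorem gives the assertion.

iv) Write the function as $F(a,t)$, as in i). By (F1), ii), and the proof of iii), there is a box $U\ni a$ on whose closure, for $t>t_0$, the function $|F(b,t)|$ is continuous in $b$ and decreases to zero in $t$. By Dini's theorem, $1/t+\sup_{b\in U}|F(b,t)|$ is the required function. ∎

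### Proof of Lemma 2

By approximation, we may assume that $g$ and $g'$ are simple. For the first function it then suffices to treat the normalized volume of $A_y$ in a box. By (F3), every line parallel to an axis meets $A_y$ in at most $N$ intervals, with $N$ independent of the line and of $y$. Replace the uniform distribution in one coordinate by the uniform distribution on $D$ equally spaced rational points. This changes the volume by at most $2N/D$. After $p$ such replacements we obtain a grid frequency, which is 0-definable in $y$, and the total error is at most $2pN/D$.

For the second function, (4) shows that both densities are 0-definable. So is the set $S$ on which the first exceeds the second. The distance equals

$$\int_{T_{b,t}^{-1}S}g-\int_{(T'_{b',t})^{-1}S}g',$$

and the first assertion applies. ∎

### Proof of Lemma 3

Fix a rational $\lambda>0$ and put $u_t=\exp(-\lambda t/\ell(t))$. We first show that

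$$\sup_{|b-a|\le u_t}\rho_t(a,b)\to0. \tag{15}$$

We may assume that $g$ is simple. Put $R_t=u_t^{-1/(p+2)}$ and $\beta(b,t)=\int g\,1\{\Lambda_{b,t}>R_t\}$. By (3) and dominated convergence, $\beta(a,t)\to0$. By Lemmas 2 and 1 ii), $\beta(b,t)\to0$ as $(b,t)\to(a,\infty)$.

Let $F(b,t,\cdot)$ be given by (4) for the map $T_{b,t}$ and the function $g\,1\{\Lambda_{b,t}\le R_t\}$. It is definable, bounded by $CR_t$, and zero for $|x|>R_t$. Moreover,

$$\rho_t(b,b')\le\beta(b,t)+\beta(b',t)+\int|F(b,t,z)-F(b',t,z)|\,dz.$$

Fix a coordinate $j$. Let $O_t(y,z)$ be the oscillation of the function $y'\mapsto F(a+y'e_j,t,z)$ on $[y-u_t,y+u_t]$. By (F3), each superlevel set of this function has at most $N$ boundary points, with $N$ independent of $t$, $z$, and the level. The values $y$ for which the interval meets both such a set and its complement therefore have measure at most $2Nu_t$. Integration over the levels and then over $z$ gives

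$$\iint O_t(y,z)\,dy\,dz\le C'R_t^{p+1}u_t=C'/R_t.$$

The function $\omega_j(b,t)=\sup_{|u|\le u_t}\rho_t(b,b+ue_j)$ is almost 0-definable, so it has a limit at $(a,\infty)$. For $q>0$,

$$\frac1{2q}\int_{-q}^q\omega_j(a+ye_j,t)\,dy\le2\sup_{|b-a|\le q+u_t}\beta(b,t)+\frac{C'}{2qR_t}.$$

Letting $t\to\infty$ and then $q\to0$ shows that the limit is zero. Changing the coordinates one at a time proves (15).

Now take a definable $\widetilde\rho$ within $\eta/3$ of $\rho$. Let $m(t)$ be the supremum of those $u\in[0,1]$ for which $\widetilde\rho_t(a,b)\le2\eta/3$ whenever $|b-a|\le u$. By (15), for every $\lambda$ we have $m(t)\ge u_t$ eventually. Thus $H=-\log(m/2)$ is $o(t/\ell(t))$ and satisfies the required implication. By Lemma 1 iv), eventually $\ell H/t\le\psi$ for a positive 0-definable $\psi\to0$. Take $w=\min(\ell\psi^{-1/2},\sqrt t)$. ∎

### Proof of Theorem 1

For $S\subset\{1,\dots,d\}$, let $R^S$ be the space of vectors supported on $S$. Let $\mathcal H(S)$ be the assertion of the theorem, for all $\varepsilon$ and $\alpha$, restricted to $b'-b\in R^S$. We prove it by induction on $|S|$. The case $S=\emptyset$ is trivial. The idea is to turn a suddenly separating pair into another such pair that differs in one coordinate fewer.

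*Step 1: Constants.* Let $S\neq\emptyset$, and assume without loss of generality that $\varepsilon$ is rational. Apply $\mathcal H(S\setminus\{j\})$, for all $j\in S$, with $\varepsilon/2$ and $\alpha/2$. The assertion survives decreasing $\delta,w,U$ and increasing $K,t_0$, so we may take common values $\delta',K',w',U'$. Put $K=2K'+3$.

Choose a rational $\gamma>0$ with $5\gamma\le\min(\delta',\varepsilon/2)$, and a 0-definable $\widetilde\rho$ within $\gamma$ of $\rho$. By (F3), the sets

$$Y_j(t,r)=\Big\{c_j:\ c-a\in R^S,\ |c-a|\le\tfrac12t^{-\alpha/2},\ \widetilde\rho_s(a,c)\le2\gamma\ \text{ for all }s\in[t-2K'r,t]\Big\}$$

have at most $N$ components, for some $N\ge1$. Put $\delta=\gamma/(6N)$. By Lemma 3 with $\eta=\varepsilon/2$, choose $H$ and a horizon $w\le w'/2$ with $wH/t\to0$. Finally, let $\overline\rho$ be 0-definable and within $\delta$ of $\rho$.

*Step 2: Splittings.* Call $(v,r)$ a *splitting* at $(b,t)$ if $v\in R^S$, $|v|\le t^{-\alpha}$, $1\le r\le w(t)$, and

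$$\overline\rho_s(b,b+v)\le2\delta\ \text{ for }s\in[t-Kr,t-r],\qquad\overline\rho_t(b,b+v)>\varepsilon-\delta.$$

This condition is 0-definable, and every violation of (6) with $b'-b\in R^S$ gives a splitting. If there are arbitrarily large $t$ with no splitting at $(a,t)$, then Lemma 1 ii) proves $\mathcal H(S)$.

Suppose otherwise. By Lemma 1 ii) and (F4), there is a 0-definable choice of splittings $v(b,t),r(b,t)$ for $b$ near $a$ and $t$ large. It satisfies

$$\begin{aligned}\rho_s(b,b+v(b,t))&\le3\delta\quad\text{for }s\in[t-Kr(b,t),\,t-r(b,t)],\\ \rho_t(b,b+v(b,t))&>\varepsilon-2\delta.\end{aligned} \tag{16}$$

We derive a contradiction as $t\to\infty$.

*Step 3: Splittings vary slowly.* Put $h=h(t)=|v(a,t)|$, $r=r(a,t)$, and $t'=t+2r$. By (F1), there are a fixed $j\in S$ and a fixed sign such that $v_j(a,t)=\pm h(t)$ eventually. We take the sign to be positive; the other case is symmetric. Since $\varepsilon-2\delta>\varepsilon/2$, Lemma 3 gives $e^{-H(t)}<h\le t^{-\alpha}$.

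The definable function $\phi=-\log h$ tends to infinity and is $o(t)$. By (F1), its derivative eventually decreases to zero. Hence $\phi'(t)\le2(\phi(t)-\phi(t/2))/t\le2H(t)/t$, and

$$0\le\phi(t')-\phi(t)\le4w(t)H(t)/t\to0.$$

Thus $h(t')\sim h(t)$. Similarly, $r(a,\cdot)$ is definable and $o(t)$, so its derivative tends to zero and $r(a,t')\sim r$.

Apply Lemma 1 iii) to the coordinates of $v(b,t)$ and to $t^{-\alpha}\log r(b,t)$. If $|b-a|=O(h)$ and $t_*\in\{t,t'\}$, it gives $v(b,t_*)=v(a,t_*)+o(h)$ and $\log r(b,t_*)-\log r(a,t_*)=o(t^\alpha h)=o(1)$. Therefore

$$|v(b,t_*)|\sim v_j(b,t_*)\sim h,\qquad r(b,t_*)\sim r. \tag{17}$$

*Step 4: A chain that has not yet separated.* Put $b^0=a$ and $b^{i+1}=b^i+v(b^i,t')$ for $0\le i<2N$. By (17) and induction on $i$,

$$|b^i-a|=O(h),\qquad b^i_j=a_j+(i+o(1))h.$$

For each link of this chain, the interval in (16) is

$$\big[t-(2K'+1+o(1))r,\ t+(1+o(1))r\big],$$

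which contains $I=[t-2K'r,t]$. Hence $\rho_s(a,b^i)\le6N\delta=\gamma$ on $I$, and $b^i_j\in Y_j(t,r)$ for every $i$.

The $N+1$ increasing numbers $b^0_j,b^2_j,\dots,b^{2N}_j$ lie in at most $N$ intervals that make up $Y_j(t,r)$. Consequently $[b^i_j,b^{i+2}_j]\subset Y_j(t,r)$ for some $i$.

*Step 5: Elimination of a coordinate.* Put $b^*=b^i+v(b^i,t)$. By (17), $b^*_j=a_j+(i+1+o(1))h$, which belongs to the interval just found. Thus there is $c\in a+R^S$ with

$$c_j=b^*_j,\qquad|c-a|\le\tfrac12t^{-\alpha/2},\qquad\rho_s(a,c)\le3\gamma\ \text{ on }I.$$

In particular $\rho_s(c,b^i)\le4\gamma$ on $I$. By (17), the interval in (16) at $(b^i,t)$ contains $[t-2K'r,t-2r]$. It follows that

$$\rho_s(c,b^*)\le4\gamma+3\delta\le\delta'\quad\text{on }[t-2K'r,t-2r],$$

whereas

$$\rho_t(c,b^*)>\varepsilon-2\delta-4\gamma\ge\varepsilon/2.$$

For large $t$ we have $c\in U'$, $b^*-c\in R^{S\setminus\{j\}}$, $|b^*-c|\le t^{-\alpha/2}$, and $2r\le w'(t)$. This contradicts $\mathcal H(S\setminus\{j\})$, applied with $2r$ in place of $r$. ∎

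### Proof of Theorem 2

Put $D_s(b)=\|P^e_{b,s}-Q_s\|$. By Lemmas 1 i) and 2, there is a definable $\widetilde D$ within $\delta/16$ of $D$. Let $K$ be as in Definition 2. We first show that, for large $t$, all $b\in U$, and $1\le r\le w(t)$,

$$\sup_{t-(K+3)r\le s\le t-r}D_s(b)\le\delta/4\quad\Longrightarrow\quad D_t(b)\le2\varepsilon. \tag{18}$$

A violation of (18) gives $\widetilde D\le5\delta/16$ on the interval and $\widetilde D_t>2\varepsilon-\delta/16$. Suppose that violations occur for arbitrarily large $t$. By (F1) and (F4), there are definable $b(t)\in U$ and $r(t)\in[1,w(t)]$ such that, for all large $t$,

$$D_s(b(t))\le\delta/2\ \text{ on }[t-(K+3)r(t),\,t-r(t)],\qquad D_t(b(t))>2\varepsilon-\delta/8.$$

Put $r=r(t)$ and $t'=t+2r$. As in the preceding proof, $r(t')\sim r$. Hence $D_s(b(t'))\le\delta/2$ on $[t-Kr,t]$, and so $\rho_s(b(t),b(t'))\le\delta$ on $[t-Kr,t-r]$.

Each coordinate of $t\,db/dt$ has a finite or infinite limit by (F1). This limit is zero because $b$ is bounded. Therefore $|b(t')-b(t)|=o(r/t)=o(t^{-1/2})$. Stability now gives

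$$D_t(b(t))\le\rho_t(b(t),b(t'))+D_t(b(t'))\le\varepsilon+\delta/2.$$

Since $\delta\le\varepsilon$, this is a contradiction, and (18) follows.

By (F3), the sets $\{s:\widetilde D_s(b)\le3\delta/16\}$ have at most $N$ components, uniformly in $b$. On these sets $D\le\delta/4$. Put $L=2(K+3)$ and $J_0=L^N$, and let $s_j$ be the given point of the $j$th interval. Among the $N+1$ points with $j=1,L,\dots,L^N$, two lie in the same component, say those with indices $j<j'$. For $r=t-s_j$ we have $1\le r\le w(t)$ and

$$t-s_{j'}\ge LjW\ge(K+3)r.$$

Thus (18) applies. ∎

### Proof of Theorem 3

*Step 1: The empirical error.* Let $\Gamma_t^*=\Gamma_t((\mu_i)_i)$. By Sauer's lemma, $\mathcal S_t$ has at most $J(W+1)^J$ traces on $W$ points. Symmetrization and the maximal inequality for finite classes [6] use only independence. They bound the expected supremum for one block by

$$2\sqrt{2\log\big(2J(W+1)^J\big)/W},$$

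which tends to zero because $J\le\sqrt W$. The bounded difference inequality then gives, for each $\eta>0$ and large $t$,

$$P(\Gamma^*_t>\eta)\le J\exp\big(-\eta^2J^2\ell(t)/2\big). \tag{19}$$

The right side tends to zero, and it is summable if $\ell=\log$. Hence $\Gamma_t^*\to0$ in probability in case A and with probability one in case B.

In Steps 2–4 we show that, for each $\varepsilon=2^{-q}$, there are nonrandom $\eta>0$ and $t_2$ such that

$$t>t_2,\quad\Gamma^*_t\le\eta\quad\Longrightarrow\quad\|\widehat\mu_t^{(q)}-\mu_t\|\le3\varepsilon. \tag{20}$$

*Step 2: Finitely many models suffice.* Write the true motion as $T_{a,t}$ with $a$ generic. Let $\mathcal K$ be the closure of $\{g_n\}$. For $g\in\mathcal K$, Theorem 1 with $\varepsilon/2$ and $\alpha=1/2$ gives a tolerance $\delta_g$ and a box $U\ni a$. Choose a positive rational $\delta\le\min(\delta_g/2,\varepsilon)$ and a simple density $\bar g$ with $\|g-\bar g\|<\delta/50$. Replacing $g$ by $\bar g$ changes (5) by less than $\delta/25$. Hence $(T,\bar g,U,\delta)$ is $\varepsilon$-stable.

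Finitely many of the open balls with centers $\bar g$ and radii $\delta/50$ cover $\mathcal K$. Call the corresponding models the covering models. Let $\mathcal M$ be a finite initial segment of the enumeration that contains them, and put $\eta=\min_{e\in\mathcal M}\delta_e/1000$. Let $\mathcal G$ be a finite set of simple densities that approximates every member of $\mathcal K$ within $\eta$.

For large $t$, conditions (8) and (9) give $\|g_i-g_t\|\le\eta$ for all $i$ in the blocks. By Lemma 3, we can also choose a rational point $a_t$, lying in the boxes of all covering models, such that

$$\|T_{a_t,i}g-T_{a,i}g\|\le\eta$$

for all these $i$, all $g\in\mathcal G$, and all densities $g$ of the covering models. Assume from now on that $\Gamma_t^*\le\eta$.

*Step 3: A model in $\mathcal M$ is selected.* Take a covering model $e$ whose ball contains $g_t$. On the blocks, $\|P^e_{a_t,i}-\mu_i\|\le\delta_e/50+2\eta$. Its discrepancy is therefore at most $\delta_e/50+3\eta\le\delta_e/40$. So this model passes (11), and the first model that passes belongs to $\mathcal M$.

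*Step 4: The selected model predicts correctly.* Let $(e,b)$ be the selected pair. Choose $g'\in\mathcal G$ with $\|g'-g_t\|\le\eta$, and put $Q_s=T_{a,s}g'$ and $Q'_s=T_{a_t,s}g'$. On the blocks, $\|Q_i-Q_i'\|\le\eta$ and $\|\mu_i-Q_i'\|\le3\eta$.

Consider the set

$$S=\{(s,z):P^e_{b,s}(z)>Q'_s(z)\},$$

defined by the densities (4). It is the fiber, at the rational point $(b,a_t)$, of a 0-definable set that depends only on $(e,g')\in\mathcal M\times\mathcal G$. There are finitely many such pairs, so $S\in\mathcal S_t$ beyond a nonrandom time. For every block,

$$\frac1W\sum_{i\in B_j}\|P^e_{b,i}-Q_i'\|=\frac1W\sum_{i\in B_j}\big(P^e_{b,i}(S_i)-Q_i'(S_i)\big)\le\frac{\delta_e}{40}+4\eta.$$

Hence every block contains an $i$ with $\|P^e_{b,i}-Q_i\|\le\delta_e/40+5\eta\le\delta_e/8$.

Apply Theorem 2 to the finitely many pairs $(e,g')$. By (9) and $J\to\infty$, its remaining conditions hold beyond a nonrandom time. We obtain $\|P^e_{b,t}-Q_t\|\le2\varepsilon$. Since $\|Q_t-\mu_t\|\le\eta\le\varepsilon$, this proves (20).

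*Step 5: Combination of the estimates.* Fix $q_0$. If $t$ is large and $\Gamma_t^*$ is small enough, the conclusion of (20) holds for all $q\le q_0$. Then $q_0$ satisfies (12), so the selected index is at least $q_0$. Consequently,

$$\|\widehat\mu_t-\mu_t\|\le\|\widehat\mu_t-\widehat\mu_t^{(q_0)}\|+\|\widehat\mu_t^{(q_0)}-\mu_t\|\le9\cdot2^{-q_0}.$$

Together with Step 1 and the boundedness of the distance, this proves both convergence statements. Optimality follows from the usual plug-in inequality [5]

$$0\le L_t(\widehat\varphi_n)-L_t^*\le\sum_m\int|\widehat\mu_t(x,m)-\mu_t(x,m)|\,dx=2\|\widehat\mu_t-\mu_t\|.$$

∎

### Proof of Theorem 4

Sufficiency follows from Theorem 3. Suppose that the growth condition fails. By (F1), $\ell(t)\log c(t)/t$ has a limit in $(0,\infty]$. The ratio $(\log c)'/(t/\ell)'$ also has a limit, and the two limits agree by l'Hôpital's rule. Thus $(\log c)'\ge\lambda/\ell$ eventually, for some $\lambda>0$. In particular $c(i)\le c(n)e^{-\lambda(n-i)/\ell(n)}$ for large $i\le n$. Hence, for large $n$,

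$$s_n:=1+\sum_{i\le n}c(i)^2\le C\ell(n)c(n)^2.$$

Give $\theta$ the standard normal prior, and let $\mathcal F_n$ be generated by $Z_1,\dots,Z_n$. The posterior is normal, with mean $m_n$ and variance $1/s_n$. Given $\mathcal F_n$, the Bayes threshold $u_n=\theta c(n+k)$ is therefore normal with variance at least $1/(C\ell(n))$.

Let $\mathcal E(\varphi,u)$ be the excess risk of a classifier $\varphi$ when the class centers are $u\pm1$. It is Lipschitz in $u$, uniformly in $\varphi$. Put $\kappa(y)=\frac12|\nu(y-1)-\nu(y+1)|$, where $\nu$ is the standard normal density. The Bayes rules for $u$ and $u+h$ disagree on $(u,u+h)$. Hence, for $h>0$,

$$\mathcal E(\varphi,u)+\mathcal E(\varphi,u+h)\ge\int_0^h\min\{\kappa(y),\kappa(y-h)\}\,dy=:2\gamma_h>0. \tag{21}$$

The set $G=\{u:\mathcal E(\varphi,u)<\gamma_h\}$ is thus disjoint from $G+h$. For a normal variable $Y$ with variance $\sigma^2$, it follows that

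$$2P(Y\notin G)\ge P(Y\notin G)+P(Y-h\in G)\ge\tfrac12e^{-h^2/(2\sigma^2)}. \tag{22}$$

The last step is the Bretagnolle–Huber inequality $P(A^c)+Q(A)\ge\frac12e^{-\mathrm{KL}(P,Q)}$; see [21].

A. Let $\ell=1$. Apply (22) conditionally on $\mathcal F_n$, with $h=1$ and $Y=u_n$. The mean excess risk, averaged over the prior, is at least $\gamma_1e^{-C/2}/4$ for all large $n$. By dominated convergence, it cannot tend to zero for almost every $\theta$.

B. Let $\ell=\log$. Put $n=j^2$, $n'=(j+1)^2$, and $Y_j=m_{n'}c(n+k)$. For large $j$,

$$E(Y_j-u_n)^2=\frac{c(n+k)^2}{s_{n'}}\le\frac{c(n+k)^2}{c(n')^2}\le e^{-\lambda j/\log j}.$$

This is summable, so $Y_j-u_{j^2}\to0$ with probability one. Given $\mathcal F_n$, the variable $Y_j$ is normal, and for large $j$ its variance is

$$c(n+k)^2\big(s_n^{-1}-s_{n'}^{-1}\big)\ge\frac1{4C\log j}.$$

Take $h^2=1/(2C)$. The event $A_j=\{\mathcal E(\widehat\varphi_n,Y_j)\ge\gamma_h\}$ belongs to $\mathcal F_{(j+1)^2}$, and (22) gives $P(A_j\mid\mathcal F_{j^2})\ge1/(4j)$. By Lévy's conditional Borel–Cantelli lemma, infinitely many $A_j$ occur with probability one. The Lipschitz property then gives $\limsup_n\mathcal E(\widehat\varphi_n,u_n)\ge\gamma_h$ with probability one. By Fubini's theorem, the same holds for almost every fixed $\theta$. ∎

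### Proof of Corollaries 1 and 2

For Corollary 1, take $T_t(x,m)=(A_m(t)x+c_m(t),m)$ and $g_n(x,m)=p_{mn}f_m(x)$. These densities lie in a finite-dimensional simplex, so (8) holds. Condition (3) is immediate, and Theorem 3 applies.

For Corollary 2, Fubini's theorem shows that, for almost every $z$, the set of times at which $T_t$ is irregular at $z$ is null. Being definable, it is finite. Thus $t\mapsto\Lambda_t(z)$ is eventually finite, and it is definable in the real field with power functions. Miller [17] proved that every such function is eventually bounded by a power of $t$. Hence $\log\Lambda_t(z)=O(\log t)$, and Theorem 3B applies. ∎

## References

[1] P. L. Bartlett, "Learning with a slowly changing distribution," in *Proc. 5th Workshop on Computational Learning Theory*, 1992.

[2] P. L. Bartlett, S. Ben-David, and S. R. Kulkarni, "Learning changing concepts by exploiting the structure of change," *Machine Learning*, vol. 41, pp. 153–174, 2000.

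[3] R. D. Barve and P. M. Long, "On the complexity of learning from drifting distributions," *Inform. Comput.*, vol. 138, 1997.

[4] M. Bersudsky, N. A. Shah, and H. Xing, "Equidistribution of polynomially bounded o-minimal curves in homogeneous spaces," arXiv:2407.04935, 2024.

[5] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. New York: Springer, 1996.

[6] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. New York: Springer, 2001.

[7] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge, U.K.: Cambridge Univ. Press, 1998.

[8] Y. Freund and Y. Mansour, "Learning under persistent drift," in *Proc. EuroCOLT*, 1997.

[9] M. Karpinski and A. Macintyre, "Approximating the volume of general Pfaffian bodies," in *Structures in Logic and Computer Science*. Berlin: Springer, 1997.

[10] P. Koiran, "Approximating the volume of definable sets," in *Proc. 36th IEEE Symp. Foundations of Computer Science*, 1995.

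[11] C. H. Lampert, "Predicting the future behavior of a time-varying probability distribution," arXiv:1406.5362, 2014.

[12] M. C. Laskowski, "Vapnik–Chervonenkis classes of definable sets," *J. London Math. Soc.*, vol. 45, pp. 377–384, 1992.

[13] O. V. Lepski, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, pp. 454–466, 1990.

[14] A. Leshem, "Universal individual-sequence prediction with a primitive-recursive superpredictor," arXiv:2607.25712, 2026.

[15] A. Mazzetto and E. Upfal, "Nonparametric density estimation under distribution drift," in *Proc. Int. Conf. Machine Learning*, 2023.

[16] A. Mazzetto and E. Upfal, "An adaptive algorithm for learning with unknown distribution drift," arXiv:2305.02252, 2023.

[17] C. Miller, "Expansions of the real field with power functions," *Ann. Pure Appl. Logic*, vol. 68, pp. 79–94, 1994.

[18] L. Rutkowski, "Adaptive probabilistic neural networks for pattern classification in time-varying environment," *IEEE Trans. Neural Networks*, vol. 15, pp. 811–827, 2004.

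[19] L. Rutkowski, M. Jaworski, and P. Duda, *Stream Data Mining: Algorithms and Their Probabilistic Properties*. Cham: Springer, 2020.

[20] D. Ryabko and M. Hutter, "On sequence prediction for arbitrary measures," arXiv:cs/0606077, 2006.

[21] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York: Springer, 2009.

[22] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, pp. 1051–1094, 1996.

[23] Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Ann. Statist.*, vol. 13, pp. 768–774, 1985.
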